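# A Short Convergence Proof for an Inertial Algorithm for a Split Generalized Equilibrium and a Variational Inequality Problem in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Farid, Ali, and Cholamjiak for an inertial viscosity algorithm. The algorithm seeks a common solution, assumed to exist, of a monotone split generalized equilibrium problem and a variational inequality with a $\tau$-inverse strongly monotone operator. The proof works along one subsequence. It needs no preliminary bound on the iterates, no recursion for the squared error, and no division into cases. The printed theorem asks only that the projection step sizes $\delta_n$ lie in $(0,2\tau)$, and two examples show that it is false in that form. We prove it whenever the viscosity weights satisfy $\eta_n=o(\delta_n(2\tau-\delta_n))$. This includes step sizes bounded away from $0$ and $2\tau$, which the original argument tacitly assumes.

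## 1. Introduction

Throughout, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets in real Hilbert spaces, and $B:H_1\to H_2$ is a bounded linear operator with $L=\|B\|^2$. For a mapping $D:C\to H_1$, the variational inequality of Hartman and Stampacchia [1] asks for $p\in C$ with

$$\langle Dp,y-p\rangle\ge 0,\quad \forall y\in C. \tag{1}$$

We write $\Omega$ for its solution set. More generally, the equilibrium problem of Blum and Oettli [2] for a bifunction $F:K\times K\to\mathbb R$ asks for a point of

$$\operatorname{Sol}(F)=\{p\in K: F(p,y)\ge0,\ \forall y\in K\}.$$

Split problems, which go back to Censor and Elfving [3], couple two problems through $B$; see Kazmi and Rizvi [4] for the equilibrium version. Given $G_1,b_1:C\times C\to\mathbb R$ and $G_2,b_2:Q\times Q\to\mathbb R$, put

$$F_i(x,y)=G_i(x,y)+b_i(y,x)-b_i(x,x),\quad i=1,2. \tag{2}$$

The split generalized equilibrium problem has the solution set

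$$\Gamma=\{p\in\operatorname{Sol}(F_1):Bp\in\operatorname{Sol}(F_2)\}.$$

In 2021, Farid, Ali, and Cholamjiak [5, Theorem 1] combined inertial extrapolation [6] with Moudafi's viscosity method [7] to approximate a point of $\Theta=\Gamma\cap\Omega$. Their proof bounds the iterates and derives three recursive estimates. It then treats two cases, one by a lemma of Xu [8] and the other by a lemma of Maingé [9], and uses a maximal monotone operator to identify weak limits.

Shorter routes to theorems of this kind are known. Saejung and Yotkaew [10] packaged the two cases into one lemma on real sequences. One can also appeal to general theorems on strongly quasinonexpansive sequences of mappings [11, 12]. In both approaches, the sequence argument moves into the quoted result. The closest direct argument that we know is due to Sulaver [13], who treats related schemes without inertia and allows vanishing parameters. It bounds the whole sequence by induction, derives a recursion for the squared error, proves a convergence lemma for that recursion, and verifies the hypothesis of the lemma by demiclosedness.

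Our proof selects a subsequence first. If the error does not tend to zero, there are indices at which it stays away from zero and almost fails to decrease. At these indices a single inequality, (11) below, does two jobs: it bounds the iterates, and it places their weak limit outside $\Theta$. The inequalities defining the algorithm place the same limit inside $\Theta$. The induction for boundedness, the recursion for the squared error, and the lemma on that recursion are therefore not needed.

The idea of examining indices at which the error fails to decrease is Maingé's [9], and our selection is a weighted discrete relative of the fluctuation lemma for differential equations [14]. The estimates in Step 1 are standard (compare [4, 5]). Comparing a vanishing step size with the viscosity weight, and the treatment of (1) at the end of Step 4, appear for resolvents in [13, Theorem 3.1 and Corollary 3.2]. Our contribution is the shortcut in Steps 2 and 3, together with the correction of the step size hypothesis of [5].

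## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The metric projection onto a nonempty closed convex set $K$ satisfies

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0,\quad\forall y\in K. \tag{3}$$

The mapping $D$ is *$\tau$-inverse strongly monotone*, where $\tau>0$, if

$$\langle Dx-Dy,x-y\rangle\ge\tau\|Dx-Dy\|^2,\quad\forall x,y\in C. \tag{4}$$

Such a mapping is monotone and Lipschitz continuous. Our hypotheses on the bifunctions are those of [5].

**Assumption 1.** For $i=1,2$ and all $x,y$ in the relevant set:

1. $G_i(x,x)=0$ and $G_i(x,y)+G_i(y,x)\le0$;
2. $G_i(\cdot,y)$ is weakly upper semicontinuous, and $G_i(x,\cdot)$ is convex and lower semicontinuous;
3. $b_i$ is weakly continuous, and $b_i(\cdot,y)$ is convex;
4. $b_i(x,x)-b_i(x,y)-b_i(y,x)+b_i(y,y)\ge0$.

By (2), each $F_i$ inherits properties 1 and 2 of $G_i$. Nothing else about $G_i$ and $b_i$ will be used.

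The next lemma serves only to show that the algorithm and its proposed limit are well defined. It is classical [2, 15], and part (a) is Minty's argument. We include a proof, which uses Fan's lemma [16, Lemma 1]:

*Let $K$ be a nonempty subset of a Hausdorff topological vector space, and let $A(y)$, $y\in K$, be closed sets, at least one of them compact. If $\operatorname{conv}\{y_1,\dots,y_m\}\subseteq\bigcup_jA(y_j)$ for every finite subset $\{y_1,\dots,y_m\}$ of $K$, then $\bigcap_{y\in K}A(y)\neq\varnothing$.*

**Lemma 1.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F:K\times K\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$, with each $F(x,\cdot)$ convex and lower semicontinuous.*

*(a) If each $F(\cdot,y)$ is upper semicontinuous, then $\operatorname{Sol}(F)$ is closed and convex.*

*(b) If each $F(\cdot,y)$ is weakly upper semicontinuous, then for $r>0$ and $z\in H$ there is exactly one $x\in K$, denoted by $T_r^Fz$, such that*

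$$F(x,y)\ge\frac1r\langle z-x,\,y-x\rangle,\quad\forall y\in K. \tag{5}$$

*Proof.* (a) The set $\{p\in K:F(y,p)\le0,\ \forall y\in K\}$ is closed and convex, and it contains $\operatorname{Sol}(F)$. Conversely, let $p$ belong to it, let $y\in K$, and put $y_\mu=p+\mu(y-p)$ for $0<\mu<1$. Convexity gives $0=F(y_\mu,y_\mu)\le\mu F(y_\mu,y)$. Dividing by $\mu$ and letting $\mu\downarrow0$ gives $F(p,y)\ge0$.

(b) Put $\varphi(x,y)=F(x,y)-r^{-1}\langle z-x,y-x\rangle$ and $A(y)=\{x\in K:\varphi(x,y)\ge0\}$. Each $A(y)$ is weakly closed. Since $F(y,\cdot)$ has a continuous affine minorant and $F(x,y)\le-F(y,x)$, we have $\varphi(x,y)\le c(1+\|x\|)-\|x\|^2/r$ with $c$ independent of $x$. So $A(y)$ is bounded, hence weakly compact. If $x\in\operatorname{conv}\{y_1,\dots,y_m\}$, then $0=\varphi(x,x)\le\max_j\varphi(x,y_j)$. Fan's lemma now yields a solution of (5). Two solutions $x,x'$ coincide because $0\le\varphi(x,x')+\varphi(x',x)\le-\|x-x'\|^2/r$. $\square$

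The mapping $T_r^{F_i}$ is the one written $T_r^{(G_i,b_i)}$ in [5]. Part (a), applied to $F_1$, $F_2$, and $(x,y)\mapsto\langle Dx,y-x\rangle$, shows that $\Theta$ is closed and convex. If $\Theta\ne\varnothing$ and $g:H_1\to H_1$ is a contraction, then $P_\Theta\circ g$ has a unique fixed point $q$ by Banach's theorem, and (3) gives

$$\langle g(q)-q,\,p-q\rangle\le0,\quad\forall p\in\Theta. \tag{6}$$

## 3. Main Result

**Algorithm 1** (see [5]). Starting from any $x_0,x_1\in H_1$, compute for $n\ge1$

$$
\begin{aligned}
t_n&=x_n+\theta_n(x_n-x_{n-1}),\\
u_n&=T_{r_n}^{F_1}\big(t_n+\lambda_nB^*(T_{r_n}^{F_2}-I)Bt_n\big),\\
v_n&=P_C(u_n-\delta_nDu_n),\\
x_{n+1}&=\eta_ng(x_n)+(1-\eta_n)v_n.
\end{aligned}
$$

**Theorem 1.** *Suppose that Assumption 1 holds, $D:C\to H_1$ is $\tau$-inverse strongly monotone, $g:H_1\to H_1$ is a contraction with constant $\alpha\in(0,1)$, and $\Theta\neq\varnothing$. Let the parameters satisfy:*

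*(i) $\eta_n>0$, $\eta_n\to0$, and $\sum_n\eta_n=\infty$;*

*(ii) $\theta_n\ge0$ and $(\theta_n/\eta_n)\|x_n-x_{n-1}\|\to0$;*

*(iii) $0<\delta_n<2\tau$ and $\eta_n/\big(\delta_n(2\tau-\delta_n)\big)\to0$;*

*(iv) $r_n>0$ and $\liminf_n r_n>0$;*

*(v) $0<a\le\lambda_n\le b$, where $bL<2$.*

*Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the unique point $q$ with $q=P_\Theta g(q)$.*

*Proof.* Put $s_n=\|x_n-q\|$ and name the intermediate points

$$w_n=T_{r_n}^{F_2}Bt_n,\qquad d_n=t_n-\lambda_nB^*(Bt_n-w_n),\qquad z_n=u_n-\delta_n(Du_n-Dq).$$

By (5),

$$
\begin{aligned}
r_nF_1(u_n,y)&\ge\langle d_n-u_n,\,y-u_n\rangle,&&\forall y\in C,\\
r_nF_2(w_n,y)&\ge\langle Bt_n-w_n,\,y-w_n\rangle,&&\forall y\in Q.
\end{aligned}\tag{7}
$$

**Step 1. The distance to $q$ does not increase along $t_n,d_n,u_n,z_n,v_n$.**

Since $q\in\Gamma$, monotonicity gives $F_1(u_n,q)\le0$ and $F_2(w_n,Bq)\le0$. Take $y=q$ and $y=Bq$ in (7), and $y=q$ in the inequality (3) for $v_n=P_C(z_n-\delta_nDq)$. This gives

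$$
\begin{gathered}
\langle d_n-u_n,u_n-q\rangle\ge0,\qquad \langle Bt_n-w_n,Bt_n-Bq\rangle\ge\|Bt_n-w_n\|^2,\\
\langle z_n-v_n,v_n-q\rangle\ge\delta_n\langle Dq,v_n-q\rangle.
\end{gathered}
$$

Expanding squares and using these inequalities and (4), we obtain

$$
\begin{aligned}
\|t_n-q\|^2-\|d_n-q\|^2&\ge a(2-bL)\|Bt_n-w_n\|^2,\\
\|d_n-q\|^2-\|u_n-q\|^2&\ge\|d_n-u_n\|^2,\\
\|u_n-q\|^2-\|z_n-q\|^2&\ge\delta_n(2\tau-\delta_n)\|Du_n-Dq\|^2,\\
\|z_n-q\|^2-\|v_n-q\|^2&\ge\|z_n-v_n\|^2+2\delta_n\langle Dq,v_n-q\rangle.
\end{aligned}\tag{8}
$$

All five terms on the right are nonnegative, the last because $q\in\Omega$. In particular, $\|v_n-q\|\le\|t_n-q\|$.

**Step 2. Choice of a subsequence.**

Suppose, for a contradiction, that $s_n>\varepsilon$ for some $\varepsilon>0$ and infinitely many $n$. Then, for every $k\ge1$, infinitely many $n$ satisfy

$$s_{n+1}>\max\{\varepsilon,\ s_n-\eta_n/k\}. \tag{9}$$

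Indeed, if (9) failed for all $n\ge N$, we would have $s_{n+1}\le\max\{\varepsilon,\ s_N-k^{-1}\sum_{j=N}^n\eta_j\}$, and by (i) this maximum equals $\varepsilon$ for all large $n$.

Choose $n_1<n_2<\cdots$ such that $\eta_{n_k}\le1$ and (9) holds for $n=n_k$. *From now on, $n$ runs only through this subsequence.* For $n=n_k$, put $\rho_n=1/k+(\theta_n/\eta_n)\|x_n-x_{n-1}\|$. Then $\rho_n\to0$, $s_{n+1}>\varepsilon$, and

$$\max\{s_n,\ \|t_n-q\|,\ \|v_n-q\|\}\le s_{n+1}+\eta_n\rho_n. \tag{10}$$

**Step 3. The points $x_{n+1}$ have a weak cluster point $p\notin\Theta$.**

We have

$$x_{n+1}-q=\eta_n(g(q)-q)+\big[\eta_n(g(x_n)-g(q))+(1-\eta_n)(v_n-q)\big].$$

By (10), the bracket has norm at most $(1-(1-\alpha)\eta_n)s_{n+1}+\eta_n\rho_n$. Take the inner product with the unit vector $(x_{n+1}-q)/s_{n+1}$, subtract $s_{n+1}$ from both sides, and divide by $\eta_n$. The result is

$$(1-\alpha)s_{n+1}\le\Big\langle g(q)-q,\ \frac{x_{n+1}-q}{s_{n+1}}\Big\rangle+\rho_n. \tag{11}$$

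The right side is at most $\|g(q)-q\|+\rho_n$. Thus $x_{n+1}$ is bounded, and by (10) so are $x_n$, $g(x_n)$, $t_n$, and $v_n$. After thinning the subsequence, $x_{n+1}\rightharpoonup p$. Multiplying (11) by $s_{n+1}$ and passing to the limit gives

$$\langle g(q)-q,\,p-q\rangle\ge(1-\alpha)\varepsilon^2>0.$$

Hence $p\notin\Theta$, by (6).

**Step 4. The same point $p$ belongs to $\Theta$.**

We have $\|x_{n+1}-v_n\|=\eta_n\|g(x_n)-v_n\|=O(\eta_n)$, so (10) gives $\|t_n-q\|\le\|v_n-q\|+O(\eta_n)$. The left sides of (8) therefore add up to $O(\eta_n)$, and so each of the five terms on the right is $O(\eta_n)$. By (i) and (iii), the latter of which implies $\eta_n/\delta_n\to0$, the quantities

$$Bt_n-w_n,\qquad d_n-u_n,\qquad Du_n-Dq,\qquad z_n-v_n,\qquad\langle Dq,v_n-q\rangle$$

all tend to zero. Consequently $v_n,z_n,u_n,d_n,t_n\rightharpoonup p$ and $w_n\rightharpoonup Bp$. In particular, $p\in C$, $Bp\in Q$, and $\langle Dq,p-q\rangle=0$.

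For fixed $y$, the right sides of (7) tend to zero. By (iv) and weak upper semicontinuity, $F_1(p,y)\ge0$ for all $y\in C$ and $F_2(Bp,y)\ge0$ for all $y\in Q$. Thus $p\in\Gamma$.

Finally, since $Du_n\to Dq$ and $u_n\rightharpoonup p$,

$$\tau\|Du_n-Dp\|^2\le\langle Du_n-Dp,\,u_n-p\rangle\to0.$$

Hence $Dp=Dq$, and $\langle Dp,y-p\rangle=\langle Dq,y-q\rangle\ge0$ for all $y\in C$. Thus $p\in\Omega$.

This contradicts Step 3, so the full sequence $\{x_n\}$ converges strongly to $q$. $\square$

The theorem of [5], with its tacit conditions written out, follows at once.

**Corollary 1** (see [5, Theorem 1]). *Let $G_i$, $b_i$, $D$, $g$, and $\Theta$ be as in Theorem 1. Assume (i), (ii), and (iv), together with*

$$\theta_n\in[0,\theta],\qquad |r_{n+1}-r_n|\to0,\qquad 0<a\le\lambda_n\le b<1/L,\qquad \delta_n\in(0,2\tau),$$

*and*

$$0<\liminf_n\delta_n\le\limsup_n\delta_n<2\tau. \tag{12}$$

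*Then Algorithm 1 converges strongly to $q=P_\Theta g(q)$.*

*Proof.* Conditions (i) and (12) imply (iii). $\square$

The choices $\theta_n\equiv0$ and $b_1=b_2\equiv0$ give the two corollaries of [5], with the same conditions on the step sizes.

*Remark 1.* Neither (12) nor $a>0$ is printed in [5, Theorem 1], but its proof uses both. In the numbering of [5], condition (12) is used in passing from (55) to (56) and in taking the limit in (75), while $a>0$ is used to obtain (49). Section 4 shows that the statement is false if either is simply omitted.

*Remark 2.* Theorem 1 is stronger than Corollary 1. It does not require $\{\theta_n\}$ to be bounded or $|r_{n+1}-r_n|\to0$, it doubles the range of $\lambda_n$, and it lets $\delta_n$ approach $0$ or $2\tau$ at any rate allowed by (iii).

## 4. Numerical Illustration

The iterates in the following examples can be computed exactly. Take $H_1=H_2=C=Q=\mathbb R$, $B=D=I$, $\tau=1$, $G_i=b_i\equiv0$, $g\equiv1$, $\theta_n=0$, $r_n=1$, and $\lambda_n=1/2$. Then $\Theta=\{0\}$, both resolvents are the identity, and Algorithm 1 becomes

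$$x_{n+1}=\eta_n+(1-\eta_n)(1-\delta_n)x_n. \tag{13}$$

**Example 1** ($\delta_n\to0$). Let $\eta_n=1/(n+1)$, $\delta_n=1/n$, and $x_1=1/2$. Then (13) reads

$$x_{n+1}=\frac{1+(n-1)x_n}{n+1},$$

so $x_n=1/2$ for all $n\ge1$. The limit is not in $\Theta$. Examples of this type appear in [13, Section 5].

**Example 2** ($\delta_n\to2\tau$). Let $x_1=-1/6$ and, for $k\ge1$,

$$\eta_{2k-1}=\frac1{k+1},\qquad\delta_{2k-1}=2-\frac1k,\qquad\eta_{2k}=\frac1{2k+4},\qquad\delta_{2k}=2-\frac1{2k+3}.$$

Then (13) reads

$$x_{2k}=\frac{1-(k-1)x_{2k-1}}{k+1},\qquad x_{2k+1}=\frac{1-2(k+1)x_{2k}}{2k+4}.$$

By induction,

$$x_{2k-1}=-\frac16,\qquad x_{2k}=\frac{k+5}{6(k+1)}\to\frac16,$$

so the sequence does not converge. Here $I-\delta_nD$ tends to the reflection $-I$. The example adapts the known fact that condition (i) alone does not make Halpern's iteration converge for every nonexpansive mapping; see Suzuki [17].

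Both examples satisfy every hypothesis printed in [5, Theorem 1]. In both, $\eta_n/(\delta_n(2\tau-\delta_n))\to1/2$. Thus convergence of this ratio to zero in (iii) cannot be weakened to boundedness at either end of $(0,2\tau)$.

**Example 3** ($a=0$). Change the data to $Q=\{0\}$, $D=0$, and $\lambda_n=0$, and take $\delta_n=1$, $\eta_n=1/(n+1)$, and $x_1=1$. Then $\Theta=\{0\}$, but $x_n=1$ for all $n\ge1$.

## 5. Conclusion

Under the hypotheses of Theorem 1, the strong convergence of Algorithm 1 follows from four expansions of a square, one choice of subsequence, and inequality (11). The convergence argument uses the resolvents only through their defining inequality. It proves the theorem of [5] under the step size conditions on which the original proof relies, and for a wider range of parameters. Without some such conditions, the printed statement is false.
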